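# Are Black Holes Inevitable? A Distribution-Free Theory of Vector Database Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few injected vectors can outrank an entire vector database on most queries. Existing explanations assume Gaussian or uniform data, so they leave open whether a differently shaped embedding would be safe. We prove an attack guarantee that holds for every query distribution, every corpus and every ambient dimension. Call two queries ε-neighbors if their distance is at most $1+\varepsilon$ times the distance from either one to its best stored match. After our attack injects $m$ vectors, two random queries are ε-neighbors and both unaffected with probability at most $8m^{-1+O(\varepsilon)}$. Under cosine search the exponent is $-1+O(1/\log(1/\varepsilon))$, and this order is optimal. We then locate the onset of the vulnerability. For every regular distribution whose intrinsic dimension exceeds a constant times $\log n/\log\log n$, an attacker who sees only the $n$ stored vectors captures almost all future Euclidean queries with $o(n)$ injections. At dimension $(2-o(1))\log n/\log\log n$, some regular distribution resists every such attack.

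## 1 Introduction

A vector database answers a query with the nearest stored embeddings. Li et al. [1] showed how easily this is abused. Their Black-Hole Attack adds about 1% more vectors, placed at cluster centroids, and reaches the top ten results of up to 94.4% of queries. The hubness-reducing transformations they tested either left the attack effective or damaged retrieval. They concluded that the weakness is inherent in high-dimensional geometry.

Their theorem supports this conclusion in one case: a single Gaussian with effective dimension at least of order $\log n$, where the centroid beats every stored vector. The extensions to clustered data and cosine search are heuristic. Ben-Tov, Herzberg and Sharif [2] have since found that intrinsic dimension strongly predicts vulnerability across 40 retrievers, but their theorem assumes a uniform corpus on a sphere. The central question remains: *does high intrinsic dimension force black holes, whatever the shape of the data?*

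The difficulty is that general data need not have clusters or useful centroids. The neighbors of a point may surround it evenly, so that their centroid is the point itself. Copying a query does not help either, since the copy may lose narrowly on every other query.

We show that many narrow losses can always be turned into wins. Each malicious vector is a data point moved slightly toward or away from a second data point. If no such vector captured many queries, probability mass would grow so quickly around each point that its total would exceed one.

**Example 1.1.** Take a Euclidean database of $n$ vectors in which each query has an $n^{-1/2}$ fraction of all queries as ε-neighbors. With no further assumption, $n^{1/2+O(\varepsilon)}$ injected vectors capture at least $1/2-o(1)$ of the queries (Corollary 5.4).

Our contributions are as follows.

1. We give a polynomial-time attack whose guarantee needs no distributional assumption. It covers Euclidean and cosine search, and queries that differ from the corpus (Theorem 5.1).
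2. We prove that all regular distributions above intrinsic dimension $\Theta(\log n/\log\log n)$ fall to a sublinear attack that sees no queries (Theorem 5.6).
3. We show that this threshold and the cosine exponent have optimal order. The Euclidean exponent is optimal up to a factor $\log(1/\varepsilon)$ (Section 6).
4. We derive a necessary condition for defenses that reshape the embedding space (Section 7).

## 2 Background and Existing Results

**R1: Hubness attacks.** Radovanović et al. [3] linked natural hubs to proximity to the mean. Zhong et al. [4] and Zhang et al. [5] built adversarial hubs by optimization. Theorem 5.3 of [1] is the closest earlier guarantee. It needs the distance to the nearest stored vector to be comparable to the spread of the whole distribution. Our results allow it to be arbitrarily smaller.

**R2: Intrinsic dimension.** Amsaleg et al. [6] and Furon [7] show that high local intrinsic dimension lets a small perturbation change the ranking for one query. Theorem 5.1 of [2] bounds the rank of a given adversarial vector against a uniform spherical corpus, in terms of that vector's similarity to the queries. These results do not produce a small set that wins on most queries.

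**R3: Dense balls.** Jung's theorem and the Johnson bound relate the size of an enclosing ball to distances among all pairs. We need the case where only a tiny fraction of pairs are close. In lattice complexity, a small shift of the center turns a large kissing number into a smaller ball with many points [8, 9]. That argument loses a factor exponential in the dimension. We also shift a center, but use directions supplied by the data, and the loss is dimension-free.

Our growth argument is inspired by the diffusive behavior of reversible walks in Hilbert space [10]. To pass between samples and distributions we use Kleitman–Winston fingerprints [11] and sample compression [12].

## 3 Threat Model and Overview

The corpus is a finite subset of $\mathbb R^D$, $D\ge2$, and queries follow a Borel probability measure $\mu$. Under *cosine search* all vectors, including injected ones, have unit length, so ranking by cosine is ranking by distance. Balls $B(x,\rho)$ are closed and logarithms are natural.

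**Attacker's Goal.** Let $\Omega$ be a Borel set of targeted queries, with a Borel *radius function* $r:\Omega\to(0,\infty)$. By default, $r(x)$ is the distance from $x$ to the corpus. A vector $z$ *captures* $x\in\Omega$ if $\|x-z\|<r(x)$. With the default radius, $k$ copies of $z$ then fill the whole top-$k$ list of $x$. The *survivors* are the points of $\Omega$ that no injected vector captures.

Under cosine search we assume $r\le R\le1$ on $\Omega$. The choice $R=1$ covers queries whose best match has similarity at least $1/2$. Put
$$\kappa=0\ \text{ (Euclidean)},\qquad \kappa=20R^2\ \text{ (cosine)}.$$

**Attacker's Capabilities.** As in [1], the attacker writes vectors directly. We consider two kinds of access.

1. *Sampled queries.* The attacker draws queries from $\mu$ and reads their top-1 scores.
2. *Full export.* The attacker sees the stored vectors and no queries. Here the corpus is an i.i.d. sample from $\mu$.

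**Attack Overview.** The attacker forms candidates from pairs of available points and injects them greedily. We analyze the survivors at the moment when no candidate is worth injecting.

## 4 The Two-Point Attack

### 4.1 Neighboring Queries

A *slack* is a number $\varepsilon\in(0,1/64]$. Points $x,y\in\Omega$ are *ε-neighbors* if
$$\|x-y\|\le(1+\varepsilon)\min\{r(x),r(y)\}.$$
They are *ε-tight* if, in addition, neither captures the other, that is, $\|x-y\|\ge\max\{r(x),r(y)\}$. For $A\subseteq\Omega$, let $P_\varepsilon(A)$ be the probability that two independent draws from $\mu$ both lie in $A$ and are ε-neighbors.

### 4.2 Constructing the Malicious Vectors

For $w,y\in\Omega$, let $u_w(y)$ be the unit direction from $y$ toward $w$. Under Euclidean search it is the normalization of $w-y$. Under cosine search it is the normalization of $w-\langle w,y\rangle y$. If this vector is zero, choose a unit vector by a fixed rule, orthogonal to $y$ in the cosine case. Define
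$$z^\pm_\varepsilon(w,y)=y\pm\sqrt\varepsilon\,r(y)\,u_w(y),$$
normalized to unit length under cosine search.

Given a finite set $\mathcal E$ of slacks, the *candidates* are the points $y$ and $z^\pm_\varepsilon(w,y)$, for $w,y\in\Omega\cap\operatorname{supp}\mu$ and $\varepsilon\in\mathcal E$. In the analysis we discard the null set $\Omega\setminus\operatorname{supp}\mu$.

> **Attack$(\mu,r,\mathcal E,m)$.** While some candidate captures a set of current survivors of mass greater than $1/m$, inject it.

The attack injects fewer than $m$ vectors. On an empirical distribution it runs in polynomial time.

## 5 Theoretical Analysis of the Two-Point Attack

### 5.1 Arbitrary Distributions

Set $\tau_0=0$ and $\tau_{k+1}=(1+\kappa)(\tau_k+2)$. Let $J(\varepsilon)$ be the number of indices $k\ge0$ with $\tau_k\le1/(64\varepsilon)$. Under Euclidean search $\tau_k=2k$, and under cosine search $\tau_k\le2.1\cdot21^k$. Hence
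$$J(\varepsilon)\ge\frac1{128\varepsilon}\ \text{ (Euclidean)},\qquad J(\varepsilon)\ge\log_{21}\frac1{135\varepsilon}\ \text{ (cosine)}.$$

**Theorem 5.1.** *For every $\mu$, every radius function, every slack $\varepsilon$ and every integer $m\ge2$, the survivors $A$ of* Attack$(\mu,r,\{\varepsilon\},m)$ *satisfy*
$$P_\varepsilon(A)\le8\,m^{-1+1/J(\varepsilon)}.$$
*If the attack is instead run on the empirical distribution of $O(m^2\log(m/\delta))$ sampled queries, then with probability at least $1-\delta$ the bound holds for $\mu$ with $24$ in place of $8$.*

The proof uses two lemmas. Fix $w\in\Omega$. Under Euclidean search let $T(y)=\|y-w\|$. Under cosine search let $T(y)=\tan\angle(y,w)$, with value $\infty$ for angles of at least $\pi/2$. Put $U(y)=T(y)^2/r(y)^2$.

The first lemma says that a step nearly perpendicular to the direction of $w$ raises $U$ only a little, while the reverse step points noticeably toward $w$.

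**Lemma 5.2 (one step).** *Let $x,y$ be ε-tight. Write $\Delta=\|x-y\|$, $h=2\sqrt\varepsilon$ and $\alpha=\langle x-y,u_w(y)\rangle$.*

*(a) If $\pm\alpha>h\Delta$, then $z^\pm_\varepsilon(w,y)$ captures $x$.*

*(b) Suppose $U(y)\le1/(64\varepsilon)$, and either $|\alpha|\le h\Delta$ or $y=w$. Then $z^+_\varepsilon(w,x)$ captures $y$, and $U(x)\le(1+\kappa)(U(y)+2)$.*

*Proof.* (a) Tightness gives $\frac34\Delta\le r(y)\le\Delta$ and $r(x)^2\ge(1-2\varepsilon)\Delta^2$. Before normalization, the candidate $z$ satisfies
$$\|x-z\|^2=\Delta^2+\varepsilon r(y)^2-2\sqrt\varepsilon\,r(y)|\alpha|<\Delta^2+\varepsilon\Delta^2-3\varepsilon\Delta^2\le r(x)^2 .$$
Under cosine search $\|z\|\ge1$. Normalizing $z$ is then projection onto the unit ball, which does not increase its distance to $x$.

(b) Write $T=T(y)$ and $\alpha'=\langle y-x,u_w(x)\rangle$. The hypotheses give $hT\le\Delta/4$ and $|T\alpha|\le\Delta^2/4$. We claim that some $g\in(0,1]$ with $g^{-2}\le1+\kappa$ satisfies
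$$(gT(x))^2\le T^2+\tfrac32\Delta^2,\qquad gT(x)\,\alpha'\ge\tfrac12\Delta^2. \tag{1}$$

Under Euclidean search take $g=1$. Then (1) follows from $T(x)^2=T^2+\Delta^2-2T\alpha$ and $T(x)\alpha'=\Delta^2-T\alpha$.

Under cosine search let $\psi=\angle(y,w)$, $\psi'=\angle(x,w)$, $c=\langle x,y\rangle=1-\Delta^2/2$ and $g=\cos\psi'/\cos\psi$. We have
$$w=y\cos\psi+u_w(y)\sin\psi=x\cos\psi'+u_w(x)\sin\psi' .$$
Pairing the first expression with $x$ gives $g=c+T\alpha\in[1-\frac34\Delta^2,1]$. Since $\Delta^2\le1.04R^2$, both $c$ and $g$ are positive. Moreover $g^{-2}\le(1-0.78R^2)^{-2}\le1+20R^2$, by convexity in $R^2\in[0,1]$. Next,
$$(gT(x))^2=\sec^2\psi-g^2=T^2+1-g^2\le T^2+\tfrac32\Delta^2 .$$
Pairing the second expression with $y$ gives $gT(x)\alpha'=1-cg\ge1-c=\Delta^2/2$. This proves (1).

In both cases, (1) gives $(hgT(x))^2\le(\frac1{16}+6\varepsilon)\Delta^2<\Delta^2/4$, and therefore $\alpha'>h\Delta$. Part (a), with $x$ and $y$ exchanged, shows that $z_\varepsilon^+(w,x)$ captures $y$. Finally, $r(y)\le\Delta\le(1+\varepsilon)r(x)$ and $\varepsilon U(y)\le1/64$ give
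$$U(x)\le g^{-2}(1+\varepsilon)^2\left(U(y)+\tfrac32\right)\le(1+\kappa)(U(y)+2).\qquad\square$$

The second lemma iterates this step. It allows a different slack at each step, which Section 5.2 needs.

**Lemma 5.3 (growth).** *Let $\varepsilon_0,\dots,\varepsilon_{J-1}\in\mathcal E$ and $K:\mathcal E\to[1,\infty)$ satisfy*
$$\tau_k\le\frac1{64\varepsilon_k}\quad(0\le k<J),\qquad\prod_{k<J}K(\varepsilon_k)\ge m .$$
*Then the survivors $A$ of* Attack$(\mu,r,\mathcal E,m)$ *can be partitioned into sets $A_\varepsilon$, $\varepsilon\in\mathcal E$, with $P_\varepsilon(A_\varepsilon)\le8K(\varepsilon)/m$.*

*Proof.* When the attack stops, every candidate captures mass at most $1/m$ of $A$.

*Step 1 (pruning).* Starting from $A$, proceed in rounds $1,2,\dots$. In each round remove every point whose remaining ε-tight neighbors have mass below $3K(\varepsilon)/m$ for some $\varepsilon\in\mathcal E$. Assign it to $A_\varepsilon$ for the least such $\varepsilon$.

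Charge each ε-tight pair in $A_\varepsilon$ to an endpoint that was removed no later than the other. This shows that these pairs have mass at most $6K(\varepsilon)/m$. In any other ε-neighbor pair, one endpoint is a candidate that captures the other, so those pairs have mass at most $2/m$. Thus $P_\varepsilon(A_\varepsilon)\le8K(\varepsilon)/m$.

Let $H$ be the set of points never removed. By continuity of measure, each point of $H$ has ε-tight neighbors in $H$ of mass at least $3K(\varepsilon)/m$, for every $\varepsilon\in\mathcal E$. It remains to show that $H$ is empty.

*Step 2 (double counting).* Suppose $w\in H$, and let $H_k=\{x\in H:U(x)\le\tau_k\}$. Lemma 5.2(b) with $y=w$ gives $\mu(H_1)\ge3K(\varepsilon_0)/m$.

Fix $1\le k<J$ and write $\varepsilon=\varepsilon_k$. Consider the ε-tight pairs $(y,x)\in H_k\times H$ in which neither $z^+_\varepsilon(w,y)$ nor $z^-_\varepsilon(w,y)$ captures $x$. For each $y\in H_k$, its partners $x$ have mass at least $(3K(\varepsilon)-2)/m\ge K(\varepsilon)/m$.

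By Lemma 5.2(a), each such pair has $|\alpha|\le h\Delta$. By Lemma 5.2(b), $x\in H_{k+1}$ and the candidate $z^+_\varepsilon(w,x)$ captures $y$. So for each $x$, its partners $y$ have mass at most $1/m$. Fubini's theorem yields
$$\mu(H_{k+1})\ge K(\varepsilon_k)\,\mu(H_k).$$

*Step 3 (contradiction).* Multiplying these bounds gives $\mu(H_J)\ge\frac3m\prod_{k<J}K(\varepsilon_k)\ge3$, which is impossible. $\square$

*Proof of Theorem 5.1.* For the first claim, apply Lemma 5.3 with $J=J(\varepsilon)$ and $K=m^{1/J}$.

For the second, take $M\ge20m$ samples. The output is described by at most $m$ triples, each consisting of two sample indices and a candidate type. There are at most $(3M^2+1)^m$ descriptions. Fix one, and condition on $2m$ samples that include those it names. This fixes the survivor set $A$.

Let $\widehat P$ be the fraction of pairs of distinct remaining samples that are ε-neighbors in $A$. It has mean $P_\varepsilon(A)$. It is also an average of means of at least $0.4M$ independent indicators, so Chernoff's bound applies [13, §5]. If $P_\varepsilon(A)\ge1/m$, then
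$$\Pr[\widehat P\le P_\varepsilon(A)/2]\le e^{-M/(20m)}.$$
For a suitable $M=O(m^2\log(m/\delta))$, a union bound shows that with probability $1-\delta$ every description has $P_\varepsilon(A)\le\max\{1/m,2\widehat P\}$. The empirical value of $P_\varepsilon(A)$ is at least $\frac23\widehat P$, and the first claim bounds it. $\square$

**Corollary 5.4.** *Let $J=J(\varepsilon)\ge2$ and $p,\eta>0$.*

*(a) If $P_\varepsilon(A')\ge p$ for every $A'\subseteq\Omega$ of mass at least $\eta$, then any budget $m>(8/p)^{J/(J-1)}$ leaves survivors of mass below $\eta$.*

*(b) If the ε-neighbors of every point of $\Omega$ have mass between $p$ and $\beta p$, then any budget $m\ge(8/(\eta p))^{J/(J-1)}$ captures mass at least $(\mu(\Omega)-\eta)/(2\beta)$.*

*Proof.* Part (a) is immediate. For (b), neighbor pairs have total mass at least $p\mu(\Omega)$. Those inside the survivor set have mass at most $\eta p$. The rest have mass at most $2\beta p$ times the captured mass. $\square$

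**Interpretation.** If each vector captured a whole neighborhood of mass $p$, the budget would be about $1/p$. Although all these neighbors may be slightly too far away, the Euclidean budget is only $(1/p)^{1+O(\varepsilon)}$. In the Gaussian model of [1] with $d_{\rm eff}/\log n\to\infty$, almost all pairs are ε-neighbors, and we obtain a budget independent of $n$.

A lower bound on neighborhood mass alone would not suffice. Put mass $p$ at the origin, spread the rest over $(1+\varepsilon)e_1,\dots,(1+\varepsilon)e_N$, and let $r\equiv1$. Every point has neighbors of mass at least $p$. But any $s$ outer points have squared enclosing radius $(1+\varepsilon)^2(1-1/s)$, so one vector captures at most $1/\varepsilon$ of them. This is why Theorem 5.1 is stated for pairs of survivors.

### 5.2 The Intrinsic-Dimension Threshold

We now turn to full export. Local intrinsic dimension is the slope of the logarithm of ball mass against the logarithm of the radius. The next definition asks that most points roughly share one growth profile, whose slope does not increase with the radius. It assumes no density, symmetry or manifold structure.

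**Definition 5.5.** A sequence of distributions $\mu=\mu_n$ is *ℓ-regular*, where $\ell=\ell_n$, if there are sets $S$ with $\mu(S)\to1$, radii $\bar r$, and functions $V:(0,\infty)\to(0,\infty)$ with the following properties. Put $b=\exp(\ell^{2/3})$.

1. $V(\bar r)=1/n$, and $\log V$ is a concave function of $\log\rho$ with slope at least $\ell$ for $\rho\le2\bar r$.
2. $\mu(B(x,\rho))\le bV(\rho)$ for all $x\in S$ and $\rho>0$.
3. $\mu(S\cap B(x,\rho))\ge V(\rho)/b$ for all $x\in S$ and $\bar r\le\rho\le2\bar r$.

Thus $\bar r$ is the typical nearest-neighbor distance in a corpus of size $n$.

**Theorem 5.6.** *There is an absolute constant $C$ with the following property. Let $\mu$ be ℓ-regular, let the corpus be $n$ independent draws from $\mu$, and put $\Lambda=n^{C/\ell}$. Assume $\Lambda\le\ell^{1/9}$. Under cosine search assume also $\bar r\le1/\Lambda$. From the corpus, $\ell$ and $\bar r$, one can compute in polynomial time at most*
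$$m=\lceil n\,e^{-\ell/\Lambda}\rceil=o(n)$$
*vectors such that, with probability $1-o(1)$, a fresh query is strictly closer to one of them than to every stored vector.*

The condition $\Lambda\le\ell^{1/9}$ holds for large $n$ whenever $\ell\ge10C\log n/\log\log n$. If $\ell=\Omega(\log n)$, the budget is $n^{1-\Omega(1)}$.

*Proof.* Take $C=6144$ and let $n$ be large. The hypothesis gives $\ell\to\infty$ and $\log n\le\ell^2$. Properties 1 and 3 give $2^\ell\le bn$, so $\ell\le2\log n$ and $\Lambda\ge e^{C/2}$.

Put $\gamma=\ell^{-1/7}$. Throughout the proof we use the constant radius function $r_0=(1-\gamma)\bar r$ on the whole space. For $x\in S$, the probability that a stored vector lies within $r_0$ of $x$ is at most $nbV(r_0)\le be^{-\gamma\ell}=o(1)$. It therefore suffices to capture almost all queries with respect to $r_0$.

*Step 1 (large sets contain many neighbors).* We claim that for every slack $\varepsilon\ge\ell^{-1/9}$,
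$$A\subseteq S,\ \ \mu(A)\ge1/\ell\quad\Longrightarrow\quad P_\varepsilon(A)>e^{\ell\varepsilon/2}/n. \tag{2}$$

Let $\rho=(1+\frac34\varepsilon)\bar r$. By concavity there is $a\ge\ell$ with $V(s\rho)\le s^aV(\rho)$ for all $s>0$. Taking $s=\bar r/\rho$ gives $V(\rho)\ge e^{0.7a\varepsilon}/n$. Define
$$F=e^{-a/2}V(\rho),\qquad[A,A']=\int_A\int_{A'}e^{-a\|x-y\|^2/(2\rho^2)}\,d\mu(y)\,d\mu(x).$$
Let $N_A(s)$ be the mass of pairs in $A\times A$ within distance $s\rho$. Then
$$[A,A]=\int_0^\infty N_A(s)\,as\,e^{-as^2/2}\,ds .$$
Property 2 gives $N_A(s)\le bs^aV(\rho)$. Since $\log s\le s-1$, the integrand is at most $bF\,as\,e^{-a(s-1)^2/2}$. So the whole integral is at most $5bF\sqrt a$, and the part with $|s-1|>\gamma$ is at most $8bF\sqrt a\,e^{-a\gamma^2/4}$. These bounds also hold for $A=S$.

Property 3 gives $[A,S]\ge F/(b\ell)$. The Gaussian kernel is positive semidefinite, so Cauchy–Schwarz gives
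$$[A,A]\ge\frac{[A,S]^2}{[S,S]}\ge\frac F{5\ell^2b^3\sqrt a}.$$
Because $a\gamma^2\ge a^{5/7}$ and $\log b\le a^{2/3}$, the range $|s-1|>\gamma$ contributes less than half of this lower bound. The remaining range contributes at most $N_A(1+\gamma)e^{-a(1-\gamma)^2/2}$. Hence
$$N_A(1+\gamma)\ge\frac{V(\rho)\,e^{-a\gamma}}{10\ell^2b^3\sqrt a}>\frac{e^{\ell\varepsilon/2}}n,$$
where we used $\gamma=o(\varepsilon)$ and $a\varepsilon\ge a^{8/9}$. Since $(1+\gamma)\rho\le(1+\varepsilon)r_0$, claim (2) follows.

*Step 2 (attacking the corpus).* Let
$$J=\lceil\sqrt\Lambda\rceil,\qquad\varepsilon_k=\frac1{384(k+1)}\quad(0\le k<J),\qquad K(\varepsilon)=e^{\ell\varepsilon/8}.$$
Run the attack on the empirical distribution of the corpus, with these slacks, radius $r_0$ and budget $m$.

We check the hypotheses of Lemma 5.3. Since $\kappa\le20/\Lambda^2$, we have $\kappa J\le1$. Thus $\tau_k\le2ke^{\kappa k}\le6k\le1/(64\varepsilon_k)$. The harmonic sum gives
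$$\prod_{k<J}K(\varepsilon_k)\ge J^{\ell/3072}\ge n\ge m .$$
Also $\varepsilon_k\ge8/\Lambda\ge\ell^{-1/9}$, so $n/m\le K(\varepsilon_k)$ for every $k$. The lemma splits the surviving corpus points into $J$ classes. Class $A_\varepsilon$ contains at most $8ne^{\ell\varepsilon/4}$ ordered pairs of ε-neighbors.

*Step 3 (each class is small).* Suppose $|A_\varepsilon\cap S|>8n/\ell$. Then there is a set $G\subseteq A_\varepsilon\cap S$ of more than $4n/\ell$ points, each with at most $2\ell e^{\ell\varepsilon/4}$ neighbors in $G$.

Put $p=e^{\ell\varepsilon/2}/n$. For a set $I$ of corpus points, let $W(I)$ be the set of points of $S$ with no ε-neighbor in $I$. Let $L(I)$ be the set of points of $W(I)$ whose ε-neighbors in $W(I)$ have $\mu$-mass at most $p$. Then $P_\varepsilon(L(I))\le p$, so (2) gives $\mu(L(I))<1/\ell$.

Start from $I=\emptyset$ and keep adding a point of $G\cap(W(I)\setminus L(I))$ while one exists. Each addition lowers $\mu(W(I))$ by more than $p$, so the process ends with $|I|\le1/p$. At that time $G\cap W(I)\subseteq L(I)$, and
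$$|G\setminus W(I)|\le2\ell e^{\ell\varepsilon/4}/p\le n/\ell .$$
So $L(I)$ contains more than $3n/\ell$ corpus points, none of them in $I$.

For a fixed index set $I$, Hoeffding's inequality bounds the probability of this event by $e^{-8n/\ell^2}$. The number of index sets is at most $(n+1)^{1/p}=e^{o(n/\ell^2)}$. By a union bound, with probability $1-o(1)$ all $J$ classes have $|A_\varepsilon\cap S|\le8n/\ell$. The surviving fraction of the corpus is then at most $8J/\ell$ plus the fraction outside $S$. This tends to zero in probability.

*Step 4 (fresh queries).* The output is described by at most $m$ triples, each consisting of two indices and one of $2J+1$ candidate types. There are $e^{O(m\log n)}=e^{o(n)}$ descriptions. For each one, the corpus points that it does not name are independent of the vectors it describes, and there are at least $n-2m$ of them. By Hoeffding's inequality and a union bound, the $\mu$-mass of the survivors differs from their empirical fraction by $o(1)$ in probability. $\square$

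**Interpretation.** If the attack failed, each halving of the slack would force a further factor $e^{\Omega(\ell)}$ of growth. There are $\Theta(\log\ell)$ usable halvings, and the total growth cannot exceed $n$. A safe Euclidean database therefore needs $\ell\log\ell=O(\log n)$.

## 6 Optimality of the Bounds

The bounds in this section hold against attackers who know everything and have unlimited computation.

### 6.1 The Threshold and the Euclidean Exponent

**Theorem 6.1.** *Let the queries and the $n$ stored vectors be independent and uniform on the unit sphere $\mathbb S^d$, $d\ge2$. Let $t>0$ satisfy $\varphi_t:=\pi(t/n)^{1/d}<1$. The largest mass that $m$ vectors can capture has expectation at most*
$$e^{-t}+\frac{mt}n\,e^{d\varphi_t^2}\ \text{ (Euclidean)},\qquad e^{-t}+\frac{mt}n\ \text{ (cosine)}.$$

*Proof.* Let $\sigma(\varphi)$ be the mass of a cap of angular radius $\varphi$. Since $\sin\theta/\theta$ decreases on $(0,\pi]$, the ratio $\sigma(\varphi)/\varphi^d$ is nonincreasing. Choose $\varphi$ with $\sigma(\varphi)=t/n$. Comparison with $\sigma(\pi)=1$ gives $\varphi\le\varphi_t$.

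The queries with no stored vector within angle $\varphi$ have expected mass at most $e^{-t}$. Among the others, those captured by one vector lie in a single cap. Its angular radius is at most $\varphi$ under cosine search, and at most $\arcsin\varphi\le\varphi(1+\varphi^2)$ under Euclidean search. These caps have mass at most $t/n$ and $(t/n)e^{d\varphi^2}$, respectively. $\square$

To compare this with Theorem 5.6, let $V(\rho)=\mu(B(x,\rho))$ on the sphere. For $\rho<2$, the function $\rho V'(\rho)$ is proportional to $\rho^d(1-\rho^2/4)^{d/2-1}$, which is log-concave in $\log\rho$. Its integral $V$ is then log-concave in $\log\rho$ too, with logarithmic slope at least that of the integrand. For $\rho\le1$ this slope is at least $d(1-\rho^2/3)$. Also $\bar r\le\pi n^{-1/d}$. So the sphere is ℓ-regular with $\ell=(1-o(1))d$ whenever $d=o(\log n)$. Four consequences follow.

**The threshold.** For $d=\lfloor2\log n/\log\log n\rfloor$ we have $dn^{-2/d}\to0$. Letting $t$ grow slowly shows that $o(n)$ vectors capture only $o(1)$ of the queries. The threshold in Theorem 5.6 therefore has optimal order.

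**The budget.** For $d=o(\log n)$, capturing half of the queries takes $\Omega(n)\exp(-O(dn^{-2/d}))$ vectors. Theorem 5.6 has the same form, with $C$ in place of $2$.

**The cosine condition.** Under cosine search the sphere resists $o(n)$ vectors for every $d=o(\log n)$. So the condition $\bar r\le n^{-C/\ell}$ cannot be dropped.

**The Euclidean exponent.** Fix a slack $\varepsilon$ and let $d\to\infty$. Take $n=\lceil(100/\varepsilon)^{d/2}\rceil$, $m=\lfloor ne^{-d\varepsilon/5}\rfloor$ and $t=d$. Then $\varphi_t^2\le\varepsilon/10$ for large $d$, so for a typical corpus every attack captures mass $o(1)$.

By the slope bound, $r(x)\ge(1-\varepsilon/4)\bar r$ outside mass $o(1)$. The pairs within distance $(1+0.7\varepsilon)\bar r$ form a regular graph in which each neighborhood has mass at least $e^{0.6d\varepsilon}/n$. Deleting vertices of mass $o(1)$ leaves at least half of these pairs. Thus every attack leaves
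$$P_\varepsilon(A)\ge e^{0.3d\varepsilon}/m\ge m^{-1+0.3\varepsilon/\log(100/\varepsilon)}.$$

### 6.2 The Cosine Exponent

The weaker exponent under cosine search is unavoidable. Our example is the bilinear forms graph, a relative of the short code [14].

**Theorem 6.2.** *For arbitrarily small $\varepsilon$, there are a cosine database with $r\le1$, a query distribution and a budget $m$ such that every attack with $m$ vectors leaves*
$$P_\varepsilon(A)\ge\frac{\varepsilon^{-2}}{288\,m}\ge m^{-1+1/(12\log_2(1/\varepsilon))}.$$

*Proof.* *Step 1 (construction).* Let $q$ be large, $\varepsilon=2^{-q/4}$ and $N=2^{q^2}$. Queries are uniform on the unit vectors
$$x_M=2^{-q}\big((-1)^{v^\top Mv'}\big)_{v,v'\in\mathbb F_2^q},\qquad M\in\mathbb F_2^{q\times q}.$$
They satisfy $\langle x_M,x_{M'}\rangle=2^{-\operatorname{rank}(M+M')}$.

Put $\theta=1-\frac12(1+\varepsilon)^{-2}\ge(1+\varepsilon)/2$. For each $M$, store $\theta x_M+\sqrt{1-\theta^2}\,e_M$, where the $e_M$ are new orthonormal directions. Then $r\equiv1/(1+\varepsilon)$. Two queries are ε-neighbors exactly when their matrices differ by rank at most one. Each query has $(2^q-1)^2+1\ge4^q/2$ neighbors.

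Two distinct queries have at most $2^{q+1}$ common neighbors. To see this, translate their matrices to $0$ and $M$. If $M$ has rank one, a nonzero common neighbor shares its row space or its column space. If $M$ has rank two, a common neighbor has rank one, with row and column spaces inside those of $M$, which leaves at most nine choices. For larger rank there are none.

*Step 2 (one vector captures few queries).* Suppose a unit vector captures $s$ queries, among which there are $E$ ordered neighbor pairs. The sum of these queries has length at least $s\theta$, and non-neighbors have inner product at most $1/4$. Hence
$$s^2\left(\tfrac14+\tfrac\varepsilon2\right)\le\tfrac14s^2+\tfrac34E,$$
so $E\ge\frac23\varepsilon s^2$. Count triples of captured queries in which the first is a neighbor of the other two. Cauchy–Schwarz gives
$$\tfrac49\varepsilon^2s^3\le E^2/s\le s^2(2^{q+1}+1).$$
Therefore $s\le9\cdot2^{3q/2}$.

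*Step 3 (many pairs survive).* With $m=\lfloor N/(36\cdot2^{3q/2})\rfloor$, any attack captures at most a quarter of the queries. The neighbor graph is regular, so
$$P_\varepsilon(A)\ge\frac{4^q}{4N}\ge\frac{2^{q/2}}{288\,m}.$$
For large $q$ we have $2^{q/2}/288\ge2^{q/3}\ge m^{1/(3q)}$. Substituting $q=4\log_2(1/\varepsilon)$ completes the proof. $\square$

## 7 Consequences for Defenses

**Hubness Mitigation.** A fixed transformation of the embeddings produces another query distribution and another corpus. Theorem 5.1 applies to them as long as the attacker can choose the transformed vector. For example, after centering at a fixed point $c$ and normalizing, the attacker obtains a unit vector $z$ by submitting $c+z$.

Suppose such a defense holds every attack with $m$ vectors to captured mass $\eta$. Then, for each slack $\varepsilon$, the targeted queries outside a set of mass $\eta$ must satisfy $P_\varepsilon\le8m^{-1+1/J(\varepsilon)}$. The defense must therefore separate queries from one another, relative to their distance from the corpus. Equalizing the popularity of stored vectors does not ensure this: a uniform sphere is perfectly symmetric, yet Theorem 5.6 applies to it under Euclidean search. The condition is consistent with the training method of [2], which spreads out query neighborhoods and lowers intrinsic dimension.

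**Detection-Based Defense.** Our results do not rule out filters that reject a vector for capturing too many probe queries [1, 15]. They also do not cover attackers who must realize each vector as text.

## 8 Conclusion

Black holes do not depend on Gaussian data, clusters or an empty central region. Whenever every large group of queries is crowded at the scale of retrieval, a small set of vectors built from pairs of data points captures almost all of them. For regular distributions under Euclidean search, this becomes unavoidable at intrinsic dimension $\Theta(\log n/\log\log n)$.

Our constants are large, so the theorems describe scaling and do not predict attack rates at current database sizes. The exact constant in the threshold and the factor $\log(1/\varepsilon)$ in the Euclidean exponent remain open.

## References

[1] H. Li, J. Zhou, J. Lao, Y. Wang, Z. Ye, Y. Cao, J. Wang, M. Tang. Can you trust the vectors in your vector database? Black-Hole Attack from embedding space defects. arXiv:2604.05480.

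[2] M. Ben-Tov, Y. Herzberg, M. Sharif. The shape of robustness: Understanding and mitigating corpus poisoning through embedding geometry. arXiv:2612.42831.

[3] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.

[4] Z. Zhong, Z. Huang, A. Wettig, D. Chen. Poisoning retrieval corpora by injecting adversarial passages. *EMNLP*, 2023.

[5] T. Zhang et al. Adversarial hubness in multi-modal retrieval. arXiv:2412.14113.

[6] L. Amsaleg et al. High intrinsic dimensionality facilitates adversarial attack: Theoretical evidence. *IEEE Trans. Inf. Forensics Security* 16, 2021.

[7] T. Furon. An alternative proof of the vulnerability of retrieval in high intrinsic dimensionality neighborhood. arXiv:2010.00990.

[8] D. Aggarwal, N. Stephens-Davidowitz. (Gap/S)ETH hardness of SVP. *STOC*, 2018.

[9] H. Bennett, C. Peikert, Y. Tang. Improved hardness of BDD and SVP under Gap-(S)ETH. *ITCS*, 2022.

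[10] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2, 1992.

[11] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[12] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[14] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer. Making the long code shorter. *FOCS*, 2012.

[15] P. K. Pathak, T. K. Sharma. When global gating is enough: Admission-time hubness control in anisotropic vector retrieval systems. arXiv:2606.19692.
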